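# Proportional Allocation Beyond Matching: Exact Submodular Minimization in $\tilde O(M^{2/3})$ Query Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Proportional allocation computes a near-optimal bipartite matching in a number of rounds that grows only logarithmically with the number of advertisers. We show that polylogarithmic dependence on the dimension is possible for every submodular minimization problem of bounded integer range, even when the exact optimum is required. Let $f$ be a submodular function on $n$ elements with integer values in $[-M,M]$. We give a randomized algorithm that minimizes $f$ with $\mathrm{poly}(n,M)$ value queries, made with high probability in $M^{2/3}\,\mathrm{polylog}(nM)$ adaptive rounds. This removes the factor $n^{1/3}$ from the bound $\tilde O(n^{1/3}M^{2/3})$ of Chakrabarty, Graur, Jiang and Sidford. Integrality is essential, since for real-valued functions of the same range, additive error $1$ is known to require $\tilde\Omega(M)$ rounds. The algorithm first finds an approximate dual solution by adjusting one priority score per element. A deterministic procedure then turns any dual solution with gap $F$, given as a distribution over orders, into an exact minimizer in $\tilde O(1+\sqrt{FM})$ rounds.

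## 1. Introduction

Submodular function minimization is the common generalization of minimum cut, matroid intersection and the dual of bipartite matching. It is used in image segmentation, data selection and resource allocation. In large applications the function is a black box that can be evaluated on many sets at once. The scarce resource is then the number of *rounds* of evaluations.

For matching, few rounds suffice. In the proportional allocation algorithm of Agrawal et al. (2018), each advertiser $a$ has a capacity $C_a$ and a priority score $\beta_a$. Each impression is split among its eligible advertisers in the ratio of their scores, and the scores are corrected according to the resulting loads. With $n$ advertisers, $O(\epsilon^{-2}\log(n/\epsilon))$ rounds give a $(1-\epsilon)$-approximation.

This rule can be described without mentioning a graph. Draw a random order of the advertisers, choosing each next advertiser with probability proportional to its score. Give every impression to its first eligible advertiser. The expected over-allocation of $a$ is then its expected marginal value, along this order, for the submodular function

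$$f(S)=|\mathbf N(S)|-\sum_{a\in S}C_a, \tag{1}$$

where $\mathbf N(S)$ is the set of impressions eligible for some advertiser in $S$. In this form the rule applies to every submodular function.

Yet the known round bounds for general submodular minimization with polynomially many queries are polynomial in $n$. The best one that depends on the range $M$ is $\tilde O(n^{1/3}M^{2/3})$ (Chakrabarty et al., 2023). It comes from minimizing an arbitrary $\ell_\infty$-Lipschitz convex function, where the factor $n^{1/3}$ cannot be avoided (Nemirovski, 1994).

Our main result is that an integer-valued submodular function with range $[-M,M]$ can be minimized exactly in $\tilde O(M^{2/3})$ rounds of $\mathrm{poly}(n,M)$ queries. Throughout, $\tilde O$ hides powers of $\log(nM)$. The algorithm has two stages.

The first stage is proportional allocation with momentum. After $J$ iterations it holds a distribution over orders that certifies the minimum up to an error of $\tilde O(M/J)$. On its own this would give an exact algorithm with $\tilde O(M)$ rounds. No method that ignores integrality can do substantially better (Chakrabarty et al., 2021).

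The second stage, our main contribution, gets below this barrier. It learns all tight sets of the current orders and then combines two operations that need no further queries. A *push* swaps adjacent elements of one order. By integrality, it gains a constant on average over the level sets that are not tight. A *splice* cuts two orders at common tight sets and keeps the better version of each piece. Pushes work well when slack is frequent, and splices work well when it is rare and large. A multiscale argument shows that together they reduce a gap $F\ge1$ by about $\sqrt{F/M}$ per iteration. Changing stages at $F\approx M^{1/3}$ gives the result.

### 1.1. Related work

Balkanski & Singer (2020) began the study of rounds for submodular minimization. Chakrabarty et al. (2021) proved that $\tilde\Omega(n^{1/3})$ rounds are needed when $M=n$. They also proved an $\tilde\Omega(1/\epsilon)$ bound for additive error $\epsilon$ on the range $[-1,1]$, and asked whether the number of rounds for that problem must grow polynomially with $n$. For exponentially large ranges, $\tilde\Theta(n)$ rounds are necessary and sufficient (Chakrabarty et al., 2022; Jiang, 2022).

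The closest work is that of Chakrabarty et al. (2023). Besides the bound quoted above, they give a two-round algorithm with $O(n^{M+1})$ queries. For the special case of matroid intersection, Blikstad & Tu (2025) use $\tilde O(n^{2/3})$ rounds of rank queries.

Our first stage draws on several known ideas. Expected marginals along score-biased orders are the weighted Shapley values (Kalai & Samet, 1987). Chakrabarty et al. (2023) also smooth the Lovász extension with noise. Bounding a smoothed Hessian by its diagonal is familiar from perturbation methods in online learning (Abernethy et al., 2014). The momentum step is in the style of Nesterov (2005). Load-dependent step sizes underlie the $1/\epsilon$ rates of Sherman (2017) and, for matching, of Assadi et al. (2022) and Cohen & Roghani (2026). The additional ingredient here is a dyadic averaging rule, which controls these step sizes for non-monotone functions.

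Convex combinations of orders, the partial order of tight sets, and adjacent swaps go back to Bixby et al. (1985) and Cunningham (1985). Their algorithms are sequential. We compute the partial order in logarithmically many rounds, and we prove a lower bound on the joint progress of swaps and splices (Lemma 4).

### 1.2. Organization of the paper.

Section 2 fixes the model and notation, and Section 3 describes the two stages. Section 4 states the results and proves them, beginning with the second stage.

## 2. Problem Formulation

**Submodular minimization.** Let $\mathbb A$ be a set of $n\ge2$ elements. A function $f:2^{\mathbb A}\to\mathbb R$ is submodular if $f(S)+f(T)\ge f(S\cup T)+f(S\cap T)$ for all $S,T$. We assume that $f(\emptyset)=0$ and $|f|\le M$ for a known $M\ge1$. Write $f^*=\min_S f(S)$ and $L=\log_2(nM)$.

In one *round*, an algorithm submits a collection of sets and receives their values. Computation between rounds is not counted as rounds.

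**Orders and bases.** For a vector $x$, write $x(S)=\sum_{a\in S}x_a$. The *greedy vector* of an order of $\mathbb A$ has entries $g_a=f(X\cup\{a\})-f(X)$, where $X$ is the set of elements before $a$. We use the following standard facts (Edmonds, 1970; Lovász, 1983).

- Every greedy vector lies in the base polytope $B=\{x: x(S)\le f(S)\text{ for all }S,\ x(\mathbb A)=f(\mathbb A)\}$.
- The Lovász extension $\hat f(y)=\max_{x\in B}\langle x,y\rangle$ is attained by the greedy vector of any order that sorts $y$ decreasingly.
- For $y\in[0,1]^{\mathbb A}$, we have $\hat f(y)=\int_0^1 f(\{a:y_a>\tau\})\,d\tau\ge f^*$.

The positive entries of any $x\in B$ sum to at most $M$. Hence its negative entries sum to at least $-2M$, and $\|x\|_1\le3M$.

**Pools and their gap.** Define

$$\mathrm{val}(x)=\sum_a\min\{x_a,0\}=\min_{y\in[0,1]^{\mathbb A}}\langle x,y\rangle .$$

For $x\in B$ and any $S$, we have $\mathrm{val}(x)\le x(S)\le f(S)$. A *pool* $\mu$ is an explicitly listed probability distribution over orders, which we identify with their greedy vectors. If $\mu$ has mean $x$, its *gap* is $f^*-\mathrm{val}(x)\in[0,2M]$. For the function (1) and the random order of the introduction, the gap is exactly the weight by which proportional allocation falls short of a maximum matching.

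**Tight sets.** The *slack* of a greedy vector $g$ on $S$ is $s_g(S)=f(S)-g(S)\in[0,3M]$. The set $S$ is *tight* for $g$ if its slack is zero. Since $s_g$ is nonnegative and submodular, tight sets are closed under union and intersection.

Let $T_g(a)$ be the smallest tight set containing $a$, and write $b\preceq_g a$ if $b\in T_g(a)$. This is a partial order, because all prefixes of an order defining $g$ are tight. Its down-sets are exactly the tight sets. Consequently, an order has greedy vector $g$ if and only if it is a linear extension of $\preceq_g$.

## 3. The two-stage algorithm

**Allocation by priority scores.** Give element $a$ the score $\beta_a=e^{\theta_a}$. Draw independent standard logistic variables $\xi_a$, sort the elements by decreasing $\theta_a+\xi_a$, and let $g$ be the greedy vector of this order. Define, coordinatewise,

$$x(\theta)=\mathbb E\,g,\qquad d(\theta)=\mathbb E\,|g| .$$

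Gumbel noise would give exactly the rule in the introduction. We use logistic noise because it treats positive and negative marginals symmetrically. Both vectors can be estimated in one round by sampling orders.

Algorithm 1 accumulates allocations in a vector $p$ and raises the scores of elements with a cumulative deficit. Below, $\mathrm{clip}$ truncates each coordinate to $[0,1]$, and vector operations are coordinatewise. For $j\ge1$, let $\mathrm{par}(j)$ be $j$ minus the largest power of two dividing $j$.

---

**Algorithm 1** SubAlloc: approximate minimization by priority scores

**Input:** a number of iterations $J=2^\ell$, where $\ell\ge1$.

**Initialization:** Set $\kappa=\frac1{2\ell}$, $\alpha=\frac1{11\ell^{3/2}}$, $\delta=\frac M{nJ}$, $(t_0,\theta_0,p_0)=(0,0,0)$ and $m_0=0$.

**for** $j=1,\dots,J$ **do**

1. Estimate $d(\theta_{j-1})$ within $\delta$ in each coordinate, and add $2\delta$ to each coordinate to obtain $\hat d$. Set $m_j=\max\{m_{j-1},4\alpha^2\hat d\}$.
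2. Set $y=\mathrm{clip}(-p_{j-1}/m_j)$ and $\tilde\theta=\theta_{j-1}+\alpha y$. Estimate $x(\tilde\theta)$ within $\delta$ in each coordinate by an average $\hat x$ of sampled greedy vectors.
3. Set $p'=p_{j-1}+\alpha\hat x$, $\ y'=\mathrm{clip}(-p'/m_j)$, $\ \theta'=\theta_{j-1}+\alpha y'$ and $t'=t_{j-1}+\alpha$.
4. Set $(t_j,\theta_j,p_j)=(1-\kappa)(t',\theta',p')+\kappa\,(t_{\mathrm{par}(j)},\theta_{\mathrm{par}(j)},p_{\mathrm{par}(j)})$.

**Output:** $\theta_J/t_J$ and the pool with mean $p_J/t_J$.

---

By induction, $t_j\le j\alpha$ and $\theta_j\in[0,t_j]^{\mathbb A}$. Also, $p_j$ is a known nonnegative combination of sampled greedy vectors with total weight $t_j$. This combination defines the output pool.

**Pushes and splices.** Now let $f$ be integer-valued. Fix $y\in[0,1]^{\mathbb A}$, with level sets $S_\tau=\{a:y_a>\tau\}$ for $\tau\in\mathbb R$.

- To *push* $g$, build a linear extension of $\preceq_g$ by repeatedly choosing, among the elements whose predecessors are already placed, one with largest $y$. Call a consecutive pair $(b,a)$ an *ascent* if $y_b<y_a$. Swap either all ascents starting at odd positions or all those starting at even positions, whichever class has the larger sum of $y_a-y_b$. The greedy vector of the new order is $\mathrm{push}_y(g)$.

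- To *splice* $g$ and $g'$, let $\emptyset=X_0\subset\dots\subset X_k=\mathbb A$ be the level sets that are tight for both. List the *blocks* $X_i\setminus X_{i-1}$ in this sequence. Order each block as in $g$ or as in $g'$, whichever has the larger inner product with $y$ on that block. The greedy vector of the new order is $\mathrm{splice}_y(g,g')$.

Let $g,g'$ be independent draws from a pool $\mu$. The laws of $\mathrm{push}_y(g)$ and $\mathrm{splice}_y(g,g')$ are two new pools. The *response* to $y$ is the one whose mean has the larger inner product with $y$, and $z(y)$ denotes that mean. We will see that after $O(\log n)$ rounds of preparation, the response to every $y$ can be computed without queries.

Set

$$\zeta=\frac1{8nM},\qquad K=\Big\lceil\log_2\frac{72M}{\zeta}\Big\rceil,\qquad \psi(F)=\frac1{32000}\min\Big\{\sqrt{\frac FM},\ \frac FK\Big\},$$

and let $Q=\lceil 36M^2n/\psi(\zeta)^2\rceil$.

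---

**Algorithm 2** PushSplice: exact minimization from a pool

**Input:** a pool $\mu$.

**repeat**

1. By Carathéodory's theorem, reduce $\mu$ to at most $n+1$ orders with the same mean $x$.
2. For every $g$ in the pool, compute $\preceq_g$. Query $f(T_g(a)\setminus\{b\})$ whenever $a$ covers $b$ in $\preceq_g$.
3. Let $S$ be the smallest set that contains $\{a:x_a<-\zeta\}$ and is tight for all $g$ with $\mu(g)>\zeta$. If $f(S)\le\mathrm{val}(x)+\zeta$, **return** $S$.
4. Set $y^1=0$. For $i=1,\dots,Q$, compute the response to $y^i$ and set $y^{i+1}=\mathrm{clip}\big(y^i-\frac{\sqrt{n/Q}}{3M}\,z(y^i)\big)$.
5. Replace $\mu$ by the uniform mixture of these $Q$ responses.

---

## 4. Analysis

### 4.1. Main results

**Theorem 1.** *Let $f:2^{\mathbb A}\to\mathbb Z$ be submodular, with $f(\emptyset)=0$ and $|f|\le M$. For a suitable $J$, SubAlloc followed by PushSplice always returns a minimizer of $f$, using $\mathrm{poly}(n,M)$ queries and arithmetic operations. With probability at least $1-1/(nM)$, the number of rounds is*

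$$O\big(M^{2/3}L^{3/2}+L^3\big),\qquad L=\log_2(nM).$$

The theorem follows from a guarantee for each stage.

**Theorem 2.** *For $f$ as in Theorem 1 and any pool with gap $F$, PushSplice deterministically returns a minimizer in $O\big((\sqrt{FM}+L^2)\log n\big)$ rounds. Its queries and arithmetic operations are polynomial in $n$, $M$ and the size of the pool.*

**Theorem 3.** *Let $f$ be real-valued and submodular, with $f(\emptyset)=0$ and $|f|\le M$. SubAlloc uses $2J$ rounds and $\mathrm{poly}(n,J,L)$ queries and arithmetic operations. With probability at least $1-1/(nM)$,*

$$\hat f(\theta_J/t_J)-\mathrm{val}(p_J/t_J)=O\Big(\frac{M\log n\,\log^{3/2}J}{J}\Big).$$

*In particular, the gap of its pool satisfies the same bound.*

*Proof of Theorem 1.* Let $J\ge2$ be the least power of two that is at least $M^{2/3}L^{3/2}$. Then $\log J=O(L)$, so Theorem 3 gives a pool with gap $F=O(M^{1/3}L)$. By Theorem 2, a further $O(M^{2/3}L^{3/2}+L^3)$ rounds suffice. If the sampling fails, Theorem 2 still applies with $F\le2M$. □

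**Corollary 1.** *Let $r_1,r_2$ be integer polymatroid rank functions with $r_i(\mathbb A)\le M$. The value $\max\{x(\mathbb A):x\ge0,\ x(S)\le r_i(S)\text{ for all }S,i\}$ can be computed, with high probability, in $\tilde O(M^{2/3})$ rounds of $\mathrm{poly}(n,M)$ rank queries.*

*Proof.* By the polymatroid intersection theorem (Edmonds, 1970), the value is $\min_S\big(r_1(S)+r_2(\mathbb A\setminus S)\big)$. Subtract $r_2(\mathbb A)$ and apply Theorem 1. □

**Remark 1.** *We do not show that the exponent $2/3$ is optimal. By Theorem 1 and the lower bound of Chakrabarty et al. (2021), the best exponent $c$ in a round bound $M^c\,\mathrm{polylog}(nM)$ with $\mathrm{poly}(n,M)$ queries lies in $[1/3,2/3]$. When $M$ exceeds about $n^{3/2}$, the known $\tilde O(n)$ bound is better than ours.*

### 4.2. A combinatorial analysis of PushSplice (Proof of Theorem 2)

We first show that Step 2 takes few rounds.

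**Lemma 1.** *Given an order with greedy vector $g$, the partial order $\preceq_g$ can be computed in $O(\log n)$ rounds with $O(n^2)$ queries.*

*Proof.* Let $U$ be a set of consecutive elements of the order, and let $P$ be the prefix before it. Call $X\subseteq U$ *$U$-tight* if $P\cup X$ is tight. These sets are closed under union and intersection, and they include $\emptyset$ and $U$. Let $T_U(a)$ be the smallest one containing $a$.

Split $U$ into a first half $U_1$ and a second half $U_2$, and compute $T_{U_1}$ and $T_{U_2}$ recursively in parallel. For $a\in U_1$, we have $T_U(a)=T_{U_1}(a)$. For $a\in U_2$, both $U_1\cup T_{U_2}(a)$ and $U_1\cup T_U(a)$ are $U$-tight. By minimality,

$$T_U(a)\cap U_2=T_{U_2}(a).$$

It remains to decide whether a given $b\in U_1$ lies in $T_U(a)$. The largest $U_1$-tight set avoiding $b$ is the known set $Y_b=\{c\in U_1:b\notin T_{U_1}(c)\}$. We claim that $b\notin T_U(a)$ exactly when $Y_b\cup T_{U_2}(a)$ is $U$-tight.

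If this set is $U$-tight, it contains $T_U(a)$ and avoids $b$. Conversely, suppose $b\notin T_U(a)$. Then $T_U(a)\cap U_1\subseteq Y_b$, so the set equals $Y_b\cup T_U(a)$, which is $U$-tight.

One round of $|U_1||U_2|$ queries therefore merges the halves. The recursion has depth $\lceil\log_2n\rceil$. □

For a fixed $y$, abbreviate $s_g(\tau)=s_g(S_\tau)$, and let $N_g=\{\tau:s_g(\tau)>0\}$. Since $\emptyset$ and $\mathbb A$ are tight, $N_g\subseteq[0,1)$. For sets of levels, $|\cdot|$ denotes Lebesgue measure.

**Lemma 2.** *After Step 2, $\mathrm{push}_y(g)$ can be computed without queries, and*

$$\langle\mathrm{push}_y(g)-g,\ y\rangle\ge|N_g|/2 .$$

*Proof.* Consider an ascent $(b,a)$, and let $X$ be the prefix before $b$. The element $a$ was unavailable when $b$ was chosen and available immediately afterwards, so $b\prec_g a$. As the two are consecutive in a linear extension, $a$ covers $b$.

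Swapping them changes the greedy vector to $g+c(\mathbf 1_a-\mathbf 1_b)$, where $c=s_g(X\cup\{a\})$. The set $X\cup\{a\}$ is not a down-set, so $c\ge1$ by integrality.

The new vector lies in $B$, and a larger step would violate the constraint for $X\cup\{a\}$. Thus $c=\max\{t:g+t(\mathbf 1_a-\mathbf 1_b)\in B\}$, whichever linear extension with $b,a$ consecutive is used. One such extension has $X=T_g(a)\setminus\{a,b\}$, which is a down-set because $a$ covers $b$. So $c=s_g(T_g(a)\setminus\{b\})$, and this is known from Step 2. Swaps of disjoint consecutive pairs do not change each other's prefixes, so their effects add.

If $\tau\in N_g$, then $S_\tau$ is not a prefix of the extension. Hence some ascent has $y_b\le\tau<y_a$. The sum of $y_a-y_b$ over all ascents is therefore at least $|N_g|$, and the chosen class carries at least half of it. □

For a block $Y$ of the pair $g,g'$, call $\big|\sum_{a\in Y}(g_a-g'_a)y_a\big|$ its *discrepancy*. Let $\Gamma(g,g')$ be the total discrepancy of all blocks.

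**Lemma 3.** *After Step 2, $\mathrm{splice}_y(g,g')$ can be computed without queries, and*

$$\langle\mathrm{splice}_y(g,g'),\ y\rangle=\tfrac12\langle g+g',y\rangle+\tfrac12\Gamma(g,g').$$

*Proof.* The partial orders determine the blocks. Listing the blocks in sequence, each ordered as in $g$, gives a linear extension of $\preceq_g$, whose greedy vector is $g$. The same holds for $g'$.

Marginals inside a block depend only on its internal order and on the union of the earlier blocks. So the spliced vector agrees on each block with the vector chosen for that block. The identity follows from $\max\{u,v\}=\frac12(u+v)+\frac12|u-v|$. □

The next lemma is the core of the analysis.

**Lemma 4.** *Suppose the pool has mean $x$ and gap $F\ge\zeta$. Then for every $y\in[0,1]^{\mathbb A}$,*

$$\langle z(y),y\rangle\ge\mathrm{val}(x)+\psi(F).$$

*Proof.* Put $\gamma=\langle z(y),y\rangle-\mathrm{val}(x)$. Lemmas 2 and 3, together with $\langle x,y\rangle\ge\mathrm{val}(x)$, give

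$$0\le\langle x,y\rangle-\mathrm{val}(x)\le\gamma,\qquad \mathbb E|N_g|\le2\gamma,\qquad \mathbb E\,\Gamma(g,g')\le2\gamma. \tag{2}$$

Since $F\le2M$, we have $\psi(F)<1/800$. So we may assume $\gamma<1/800$. We will bound the expected slack on a large set of levels from both sides.

*The lower bound.* For each $\tau$,

$$\mathbb E\,s_g(\tau)=f(S_\tau)-x(S_\tau)\ge F-\big(x(S_\tau)-\mathrm{val}(x)\big).$$

The term in parentheses is nonnegative, and by (2) its integral over $[0,1)$ is at most $\gamma$. Hence, for every measurable $W\subseteq[0,1)$,

$$\mathbb E\int_W s_g(\tau)\,d\tau\ge|W|F-\gamma. \tag{3}$$

*Slack near a tight level.* Let $g^y$ be the greedy vector of an order sorting $y$ decreasingly, so that $f(S_\tau)=g^y(S_\tau)$ for all $\tau$. For an interval $I$, define

$$w_g(I)=\sum_{a:\,y_a\in I}\big(|g_a|+|g^y_a|\big).$$

This measure has total mass at most $6M$. If $\tau\le\rho$ both lie in $I$ and $\rho\notin N_g$, then

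$$s_g(\tau)=s_g(\tau)-s_g(\rho)=(g^y-g)(S_\tau\setminus S_\rho)\le w_g(I). \tag{4}$$

*The choice of $W$.* Consider the half-open dyadic subintervals of $[0,1)$ of depths $0,\dots,K$. For such an interval $I$, let $I^*$ be the union of $I$ and the two adjacent intervals of the same length. These neighbors may lie outside $[0,1)$. Call $I$ *good* if

$$\mathbb E|N_g\cap I^*|\le100\gamma|I|\qquad\text{and}\qquad\mathbb E\,w_g(I^*)\le100M|I|.$$

Let $W$ be the set of levels in $[0,1)$ that lie only in good intervals.

A finite family of intervals has a subfamily with the same union that covers no point more than twice. Apply this to the intervals $I^*$ for which the first condition fails; there are none if $\gamma=0$. By (2), their union has measure at most $3\cdot2\cdot2/100$. For the second condition the corresponding bound is $3\cdot2\cdot6/100$. Therefore $|W|\ge1/2$.

*A stopping rule.* Say that $g$ is *dense* at $I$ if $|N_g\cap(I^*\setminus I)|\ge|I|/2$. No $g$ is dense at $[0,1)$. If neither $g$ nor $g'$ is dense at $I$, then each neighbor of $I$ contains a level that is tight for both.

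For $I$ of depth less than $K$, let $\mathcal E_I$ be the event that $g$ is not dense at $I$ but is dense at a child of $I$. Given $\tau\in W$, descend through the dyadic intervals containing $\tau$. Stop just before the first one at which $g$ is dense, or at depth $K$. This shows that

$$\int_W s_g\ \le\sum_{I\text{ of depth }K}\mathbf 1[g\text{ not dense at }I]\int_I s_g\ +\sum_{\substack{I\text{ good}\\ \text{depth}<K}}\mathbf 1[\mathcal E_I]\int_I s_g . \tag{5}$$

By (4), each term of the first sum is at most $2^{-K}w_g(I^*)$. So the first sum is at most $18M\,2^{-K}\le\zeta/4\le F/4$.

*Comparison with a typical order.* Fix a good interval $I$ in the second sum. The event $\mathcal E_I$ implies $|N_g\cap I^*|\ge|I|/4$. By Markov's inequality,

$$\Pr[\mathcal E_I]\le400\gamma. \tag{6}$$

Call $g'$ *typical* for $I$ if $|N_{g'}\cap I^*|\le400\gamma|I|$ and $w_{g'}(I^*)\le400M|I|$. Again by Markov's inequality, $g'$ is typical with probability at least $1/2$. A typical $g'$ is not dense at $I$, because $\gamma<1/800$.

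Suppose $g$ is not dense at $I$ and $g'$ is typical. Choose a level $\sigma$ in the left neighbor of $I$ and a level $\rho$ in the right neighbor, each tight for both vectors. The set $X=S_\sigma\setminus S_\rho$ is a union of blocks of the pair, and $(g'-g)(X)=0$. Hence

$$\int_\sigma^\rho(s_g-s_{g'})\,d\tau=\int_\sigma^\rho(g'-g)(S_\tau\setminus S_\rho)\,d\tau=\sum_{a\in X}(g'_a-g_a)(y_a-\sigma)=\sum_{a\in X}(g'_a-g_a)y_a .$$

Let $\Gamma_I(g,g')$ be the total discrepancy of the blocks contained in $\{a:y_a\in I^*\}$. The last sum is at most $\Gamma_I(g,g')$. Moreover, (4) gives

$$\int_\sigma^\rho s_{g'}\le|N_{g'}\cap I^*|\cdot w_{g'}(I^*)\le400^2\gamma M|I|^2 .$$

Now average over typical $g'$. For every $g$ that is not dense at $I$,

$$\int_I s_g\le400^2\gamma M|I|^2+2\,\mathbb E_{g'}\Gamma_I(g,g'). \tag{7}$$

*Summing over scales.* We have $\sum_I|I|^2\le2$. Each block contributes to $\Gamma_I$ for at most three intervals of each depth. By (2), (6) and (7), the second sum in (5) has expectation at most

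$$2\cdot400^3\gamma^2M+12K\gamma.$$

Comparing with (3) gives $F/2-\gamma\le F/4+2\cdot400^3\gamma^2M+12K\gamma$, and so

$$F/4\le2\cdot400^3\gamma^2M+13K\gamma .$$

One of the two terms on the right is at least $F/8$. Thus $\gamma\ge\sqrt{F/M}/32000$ or $\gamma\ge F/(104K)$. In both cases $\gamma\ge\psi(F)$. □

Lemma 4 gives a different response for each $y$. Steps 4 and 5 combine them into a single pool.

**Lemma 5.** *If the gap is $F\ge\zeta$, Steps 4 and 5 reduce it by at least $\psi(F)/2$ without making a query.*

*Proof.* Step 4 is online gradient descent (Zinkevich, 2003), with step size $\eta=\sqrt{n/Q}/(3M)$ and gradients $z^i=z(y^i)$ of Euclidean norm at most $3M$. For every $y$ in the cube,

$$\|y^{i+1}-y\|_2^2\le\|y^i-y\|_2^2-2\eta\langle z^i,y^i-y\rangle+9\eta^2M^2 .$$

Sum over $i$ and apply Lemma 4. The new mean $\bar z=\frac1Q\sum_iz^i$ satisfies

$$\langle\bar z,y\rangle\ge\mathrm{val}(x)+\psi(F)-3M\sqrt{n/Q}\ge\mathrm{val}(x)+\psi(F)/2 .$$

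Minimizing over $y$ proves the claim. □

It remains to read off a minimizer.

**Lemma 6.** *Suppose a pool of at most $n+1$ orders has mean $x$ and gap at most $\zeta$. Then $S$ minimizes $f$ if and only if*

1. *$S$ contains every $a$ with $x_a<-\zeta$;*
2. *$S$ contains no $a$ with $x_a>\zeta$;*
3. *$S$ is tight for every $g$ with $\mu(g)>\zeta$.*

*Proof.* For every $S$,

$$f(S)-\mathrm{val}(x)=\sum_{a\notin S}\max\{-x_a,0\}+\sum_{a\in S}\max\{x_a,0\}+\sum_g\mu(g)\,s_g(S).$$

All terms are nonnegative. For a minimizer their sum is at most $\zeta$. This forces the three conditions, since slacks are integers.

Conversely, the conditions bound the sum by $n\zeta+3M(n+1)\zeta<1$. Then $f(S)<f^*+1$, so $f(S)=f^*$. □

*Proof of Theorem 2.* A set returned in Step 3 has $f(S)\le f^*+\zeta$, so it is a minimizer.

Suppose the gap is at most $\zeta$. The set in Step 3 is the smallest one satisfying conditions 1 and 3 of Lemma 6, so it is contained in a minimizer. It therefore satisfies condition 2 as well. Hence it is a minimizer, and the algorithm returns it.

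By Lemma 5, a gap $F'>\zeta$ falls to at most $\max\{F'/2,\zeta\}$ within $O(\sqrt{F'M}+K)$ iterations. There are $O(L)$ such halvings, and $K=O(L)$. Summing the geometric series gives $O(\sqrt{FM}+L^2)$ iterations.

By Lemma 1, each iteration takes $O(\log n)$ rounds and $O(n^3)$ queries. A response contains at most $(n+1)^2$ orders and $Q=\mathrm{poly}(n,M)$, so the remaining computation is polynomial. □

### 4.3. Primal-dual analysis of SubAlloc: Proof of Theorem 3

Let $\Phi(\theta)=\mathbb E\,\hat f(\theta+\xi)$. This function is convex, with gradient $x(\theta)$. Jensen's inequality and the tail bound $\Pr[|\xi_a|>u]\le2e^{-u}$ give

$$\hat f(\theta)\le\Phi(\theta),\qquad\Phi(0)\le3M\,\mathbb E\|\xi\|_\infty\le3M(1+\ln2n). \tag{8}$$

For bounded measurable $\varphi$, differentiating the logistic density shows that $\mathbb E\,\varphi(\theta+\xi)$ is continuously differentiable, with

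$$\partial_a\,\mathbb E\,\varphi(\theta+\xi)=\mathbb E\big[\varphi(\theta+\xi)\tanh(\xi_a/2)\big]. \tag{9}$$

In particular, $\Phi$ has a continuous Hessian $H$. With $v=\theta'-\theta$, its Bregman divergence is

$$D(\theta',\theta)=\Phi(\theta')-\Phi(\theta)-\langle x(\theta),v\rangle=\int_0^1(1-u)\,v^\top H(\theta+uv)\,v\,du .$$

We write $\|v\|_m^2=\sum_am_av_a^2$.

**Lemma 7.** *For all $\theta$ and $v$,*

1. $v^\top H(\theta)v\le2\|v\|^2_{d(\theta)}$;
2. $d(\theta+v)\le e^{2\|v\|_\infty}d(\theta)$;
3. $\big\|\sqrt{d(\theta+(1-\lambda)v)}-\sqrt{d(\theta)}\big\|_2^2\le\frac12\ln(1/\lambda)\,D(\theta+v,\theta)$ *for* $0<\lambda<1$.

*Proof.* Let $b\ne a$. Raising $\theta_b$ can only enlarge the set of elements before $a$, so by submodularity it can only decrease $g_a$. Thus $\mathbb E\max\{g_a,0\}$ is nonincreasing in $\theta_b$, and $\mathbb E\max\{-g_a,0\}$ is nondecreasing. Their difference is $x_a$ and their sum is $d_a$. Hence

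$$\omega_{ab}:=-\partial_bx_a\ge|\partial_bd_a| .$$

We have $\omega_{ab}=\omega_{ba}$, since $H$ is symmetric. Adding a constant to all coordinates of $\theta$ changes neither $x$ nor $d$. Together with (9), this gives $\sum_{b\ne a}\omega_{ab}=\partial_ax_a\le d_a$. Therefore, summing over ordered pairs,

$$v^\top Hv=\tfrac12\sum_{a\ne b}\omega_{ab}(v_a-v_b)^2\le2\sum_ad_av_a^2,$$

which is statement 1.

The same invariance bounds the derivative of $d_a$ in direction $v$:

$$|\partial_vd_a|=\Big|\sum_{b\ne a}(v_b-v_a)\,\partial_bd_a\Big|\le\sum_{b\ne a}\omega_{ab}|v_a-v_b| .$$

The right side is at most $2\|v\|_\infty d_a$, and integrating gives statement 2.

By Cauchy–Schwarz, also $(\partial_vd_a)^2\le d_a\sum_{b\ne a}\omega_{ab}(v_a-v_b)^2$. Statement 2 shows that each $d_a$ is either positive everywhere or identically zero. It follows that $\|\partial_v\sqrt d\|_2^2\le\frac12v^\top Hv$. Integrate along $\theta+uv$ for $0\le u\le1-\lambda$, and apply Cauchy–Schwarz with weight $1-u$. Since $\int_0^{1-\lambda}\frac{du}{1-u}=\ln(1/\lambda)$, statement 3 follows. □

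Entries of greedy vectors lie in $[-2M,2M]$. By Hoeffding's inequality, $O(n^2J^2\log(nJM))$ fresh orders per estimate make all estimates accurate with probability at least $1-1/(nM)$. We assume this from now on. In iteration $j$ we then have $d(\theta_{j-1})+\delta\le\hat d\le d(\theta_{j-1})+3\delta$ in each coordinate.

Define

$$\Psi_m(p)=\max_{y\in[0,1]^{\mathbb A}}\Big(-\langle p,y\rangle-\tfrac12\|y\|_m^2\Big).$$

This is convex in $p$ and nonincreasing in $m$. For positive $m$, the maximum is attained at $\mathrm{clip}(-p/m)$. Taking $y$ to be the indicator of the negative entries of $p$ gives

$$\Psi_m(p)\ge-\mathrm{val}(p)-\tfrac12\|m\|_1 . \tag{10}$$

We track the potential $E_j=\Phi(\theta_j)+\Psi_{m_j}(p_j)$ and the divergences $D_j=D(\theta_{\mathrm{par}(j)},\theta_j)\ge0$.

**Lemma 8.** *We have $E_J\le\Phi(0)+M-\frac1{4\ell}\sum_{j=1}^JD_j$ and $t_J\ge\alpha J/4$.*

*Proof.* Consider iteration $j$, and write $m=m_j$. The point $y$ maximizes the strongly concave function that defines $\Psi_m(p_{j-1})$, and $y'$ attains $\Psi_m(p')$. Hence

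$$\Psi_m(p')\le\Psi_m(p_{j-1})-\alpha\langle\hat x,y'\rangle-\tfrac12\|y'-y\|_m^2 .$$

Convexity of $\Phi$ at $\tilde\theta$ gives

$$\Phi(\theta')\le\Phi(\theta_{j-1})+\alpha\langle x(\tilde\theta),y'\rangle+D(\theta',\tilde\theta).$$

The segment from $\tilde\theta$ to $\theta'$ is within $\ell_\infty$-distance $\alpha$ of $\theta_{j-1}$. By the first two statements of Lemma 7,

$$D(\theta',\tilde\theta)\le e^{2\alpha}\alpha^2\|y'-y\|^2_{d(\theta_{j-1})}\le\tfrac12\|y'-y\|_m^2 .$$

Adding these bounds, and using $\|\hat x-x(\tilde\theta)\|_1\le M/J$ and $m\ge m_{j-1}$, yields

$$\Phi(\theta')+\Psi_m(p')\le E_{j-1}+M/J.$$

For the averaging in Step 4, we have

$$(1-\kappa)\Phi(\theta')+\kappa\Phi(\theta_{\mathrm{par}(j)})-\Phi(\theta_j)=(1-\kappa)D(\theta',\theta_j)+\kappa D_j\ge\kappa D_j .$$

By convexity of $\Psi_m$ and $m\ge m_{\mathrm{par}(j)}$, it follows that

$$E_j\le(1-\kappa)E_{j-1}+\kappa E_{\mathrm{par}(j)}-\kappa D_j+M/J. \tag{11}$$

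To unroll (11), consider a walk from $J$ down to $0$. From $j$ it steps to $j-1$ with probability $1-\kappa$ and jumps to $\mathrm{par}(j)$ with probability $\kappa$. Let $q_i$ be the probability that it visits $i$. Then

$$E_J\le E_0+\sum_{i=1}^Jq_i\Big(\frac MJ-\kappa D_i\Big),\qquad t_J=(1-\kappa)\,\alpha\sum_{i=1}^Jq_i .$$

The walk misses $i$ only by jumping from some $j$ with $\mathrm{par}(j)<i<j$. There is at most one such $j$ for each jump length $2,4,\dots,2^\ell$. So $q_i\ge1-\ell\kappa=1/2$. Since $E_0=\Phi(0)$, both claims follow. □

By (10), we also need to bound $\|m_J\|_1$. Each $d(\theta_j)$ has total mass at most $3M$, but their coordinatewise maximum could in principle be $J$ times larger. The next lemma charges this growth to the divergences gained in Lemma 8.

**Lemma 9.** *We have $\frac12\|m_J\|_1\le M+\frac1{4\ell}\sum_{j=1}^JD_j$.*

*Proof.* Let $v=\theta_{\mathrm{par}(j)}-\theta_j$, so that $\|v\|_\infty\le J$. Put $\lambda=1/(\ell J)$, and define the vector

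$$r_j=\Big|\sqrt{d(\theta_j+(1-\lambda)v)}-\sqrt{d(\theta_j)}\Big| .$$

Since $\ln(1/\lambda)\le2\ell$, the last two statements of Lemma 7 give

$$\|r_j\|_2^2\le\ell D_j,\qquad\sqrt{d(\theta_j)}\le e^{1/\ell}\sqrt{d(\theta_{\mathrm{par}(j)})}+r_j .$$

Every $j\le J$ reaches $0$ after at most $\ell$ applications of $\mathrm{par}$. Iterating the second inequality and applying Cauchy–Schwarz gives, coordinatewise,

$$d(\theta_j)\le e^2(\ell+1)\Big(d(0)+\sum_{i=1}^Jr_i^2\Big)\le15\ell\Big(d(0)+\sum_{i=1}^Jr_i^2\Big).$$

The right side does not depend on $j$. Therefore

$$\tfrac12\|m_J\|_1\le2\alpha^2\Big(45\ell M+15\ell^2\sum_iD_i+3n\delta\Big)\le96\alpha^2\ell M+30\alpha^2\ell^2\sum_iD_i .$$

Substituting $\alpha^2=1/(121\ell^3)$ completes the proof. □

*Proof of Theorem 3.* By (8), (10) and Lemmas 8 and 9,

$$\hat f(\theta_J)-\mathrm{val}(p_J)\le E_J+\tfrac12\|m_J\|_1\le\Phi(0)+2M\le M(5+3\ln2n).$$

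Both $\hat f$ and $\mathrm{val}$ are positively homogeneous, and $t_J\ge J/(44\ell^{3/2})$. Dividing by $t_J$ gives the stated bound. It also bounds the gap, because $\theta_J/t_J\in[0,1]^{\mathbb A}$ implies $\hat f(\theta_J/t_J)\ge f^*$. Each iteration uses one round in Step 1 and one in Step 2. □
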